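# Edgeworth expansions and second-order correct bootstrap for null recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Edgeworth expansion is established for the studentized regenerative estimator of an integral with respect to the invariant measure of an atomic Markov chain, with no moment or regularity assumption on the return time. For $\beta$-null recurrent chains the remainder is $O(n^{-\beta+\varepsilon})$, and the exponent $\beta$ is optimal. Besides the usual skewness term there is a single bias term, which corresponds to half of the block in progress at time $n$. Restoring this half block gives second-order correct bootstrap confidence bounds, for reversible chains and for chains whose long blocks have a limiting mean. Without some such condition, second-order correctness is shown to be impossible.

---

The main theoretical argument for the bootstrap is second-order correctness. For $k$ independent observations, a one-sided confidence bound based on the normal approximation has coverage error of order $k^{-1/2}$, and the studentized bootstrap reduces this to $k^{-1}$. The proof rests on Edgeworth expansions [13].

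For Markov chains with an atom, one can resample the independent blocks between visits to the atom. This was proposed by Athreya and Fuh [1] and by Datta and McCormick [9]. In the positive recurrent case the theory is well developed. Berry–Esseen bounds are given in [8, 12], Edgeworth expansions in [4, 14, 19], and second-order correct bootstrap schemes by Bertail and Clémençon [5, 6]. All these refinements require the return time to have more than two moments.

In a null recurrent chain the return time has infinite mean. Central limit theorems with random normalization are known [2, 15], as are rates in the Darling–Kac law for certain maps [23]. Fernández [10] proved that two regenerative bootstrap schemes are first-order valid for $\beta$-null recurrent chains. He left the question of rates open, and identified the lack of Edgeworth expansions as the obstacle.

Our objective is to supply this second-order theory. Let $U_n$ be the expected number of visits to the atom up to time $n$. We prove an expansion with remainder $O(n^\varepsilon/U_n)$ for every law of the return time. It shows that resampling the complete blocks corrects the skewness but leaves a bias, in general at least as large, caused by the discarded last block. We then give two simple ways to remove this bias from the observed data. For reversible chains, one sums the whole trajectory by the trapezoid rule. For chains whose long blocks have a limiting mean, one gives weight $3/2$ to the longest block. Finally, we show that no correction works for all $\beta$-null recurrent chains.

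Several ingredients have precedents. When a random sample size is independent of the observations, expansions follow by averaging the classical ones [3]. The bias due to the last cycle is well known in regenerative simulation [11, 20]. Correcting the mean of a randomly stopped pivot is an idea of Woodroofe [25], combined with the bootstrap in [18]. The expansions in [11, 18, 20, 25] concern sample sizes that concentrate around a deterministic value. Here the number of blocks depends on the observations and does not concentrate. We handle this through the Montroll–Weiss generating function [21], which we expand around the model where block sums and block lengths are independent. The error is controlled by an inequality valid for every renewal process (Lemma 1.1).

Section 1 introduces the notation and states the expansion. Section 2 describes the corrected bootstrap and its accuracy, and Section 3 contains the impossibility result. Examples are given in Section 4 and concluding remarks in Section 5. The proofs are collected in Section 6.

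## 1. Edgeworth expansions for recurrent Markov chains

### 1.1. Notation and definitions

Let $X=(X_j)_{j\ge0}$ be an irreducible recurrent Markov chain with kernel $P$ on a countably generated state space. Assume that it has an accessible atom $\alpha$ and that $X_0\in\alpha$. Aperiodicity is not required.

Let $\tau=\inf\{j\ge1:X_j\in\alpha\}$, and let $0=R_0<R_1<\cdots$ be the times of the visits to $\alpha$. The blocks $\mathcal B_i=(X_{R_{i-1}+1},\dots,X_{R_i})$ are i.i.d., with lengths $\tau_i$. We write $f(\mathcal B_i)$ for the sum of a function $f$ over $\mathcal B_i$. The invariant measure $\pi$ is normalized by $\pi(\alpha)=1$, and the parameter of interest is
$$\theta=\int f\,d\pi=\mathbb Ef(\mathcal B_1).$$
Put
$$\sigma^2=\operatorname{Var}f(\mathcal B_1),\qquad \xi_i=\frac{f(\mathcal B_i)-\theta}{\sigma},\qquad \kappa=\mathbb E\xi_1^3,\qquad m(t)=\mathbb E[\xi_1\mid\tau_1=t].$$
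The function $m$ is defined on the support of $\tau$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

The chain is *$\beta$-null recurrent*, for $0<\beta<1$, if
$$\mathbb P(\tau>n)\sim\frac1{\Gamma(1-\beta)u(n)},\qquad u\text{ regularly varying with index }\beta.\tag{1.1}$$
We assume (1.1) only where we say so.

### 1.2. Renewal properties

Let $T=\max\{k:R_k\le n\}$ be the number of complete blocks. Then $N=T+1$ is the index of the block in progress, and $U_n=\mathbb EN$. Negative powers of $T$ are set to zero on $\{T=0\}$.

Put $\ell_n=\mathbb E(\tau\wedge n)$. The sum $\sum_{i\le N}(\tau_i\wedge n)$ lies in $[n,2n]$, so Wald's identity gives
$$n\le U_n\ell_n\le2n.\tag{1.2}$$
If $T<k$, then $\sum_{i\le k}(\tau_i\wedge n)\ge n$. By Markov's inequality,
$$\mathbb P(T<k)\le 2k/U_n,\qquad k=1,2,\dots\tag{1.3}$$
In particular, $(U_n/T)^{1/2}$ is bounded in $L^p$ for each $p<2$.

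The following lemma takes the place of all assumptions on $\tau$. For $|z|<1$ define
$$\psi(z)=\mathbb Ez^\tau,\qquad \nu(z)=\mathbb E|1-z^\tau|,\qquad \rho(z)=\frac{\nu(z)}{|1-\psi(z)|}\ge1.$$

**Lemma 1.1.** *There is an absolute constant $C$ such that, for every law of $\tau$ on the positive integers and every $n\ge2$,*
$$\int_{-\pi}^{\pi}\frac{\rho(z)^2}{|1-z|}\,d\omega\le C\log n,\qquad z=e^{-1/n+i\omega}.$$

The ratio $\rho$ can be very large when $\tau$ is nearly periodic on some scale. The lemma says that, on average, it behaves as if it were bounded.

### 1.3. The expansion for linear functionals

We work throughout under two assumptions.

**(A1)** The block sum $|f|(\mathcal B_1)$ has moments of all orders.

**(A2)** One of the following holds.

- (a) The law of $f(\mathcal B_1)$ has a nonzero absolutely continuous component. We then put $h=0$.
- (b) $f(\mathcal B_1)$ is not almost surely a function of $\tau_1$. We then put $h=\log n$.

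Let $\hat\theta$ and $\hat\sigma^2$ be the empirical mean and variance, both with divisor $T$, of $f(\mathcal B_1),\dots,f(\mathcal B_T)$. Let $G$ be a standard normal variable independent of the chain, and define
$$L_n=\frac{\sqrt T(\hat\theta-\theta)}{\hat\sigma}+\frac{hG}{\sqrt T}.$$
Statistics with a vanishing denominator are set to zero. In case (a), $L_n$ is the usual studentized statistic. In case (b), which is meant for countable chains, the added noise removes lattice effects. This is a familiar device; see [17].

**Theorem 1.1 (Edgeworth expansion).** *Assume (A1) and (A2), and put*
$$a_n=\mathbb E\,T^{-1/2},\qquad b_n=\mathbb E[\xi_NT^{-1/2}]=\mathbb E[m(\tau_N)T^{-1/2}].$$
*Then, for every $\varepsilon>0$,*
$$\sup_x\left|\mathbb P(L_n\le x)-\Phi(x)-\varphi(x)\left\{\frac{\kappa(2x^2+1)}6\,a_n+\frac{b_n}2\right\}\right|=O\!\left(\frac{n^\varepsilon}{U_n}\right).$$

**Corollary 1.1.** *If the chain is also $\beta$-null recurrent, the remainder is $O(n^{-\beta+\varepsilon})$ for every $\varepsilon>0$, and*
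$$a_n\sim\frac{\Gamma(1/2)}{\Gamma(1-\beta/2)}\,u(n)^{-1/2}.$$
*If moreover $m(t)\to m_\infty\in\mathbb R$ as $t\to\infty$, then $b_n=(m_\infty+o(1))a_n$.*

*Remark 1.1.* Under (1.1), $\mathbb P(T=0)=\mathbb P(\tau>n)$ is of exact order $1/U_n$, so the law of $L_n$ has an atom at least that large. No continuous approximation can therefore improve the remainder by more than the factor $n^\varepsilon$.

## 2. The half-block bootstrap algorithm

The term $b_n/2$ suggests adding half of the last block to the estimator. Let $J$ be the index of the first longest block among $\mathcal B_1,\dots,\mathcal B_T$. We consider three corrected estimators:
$$\hat\theta^{\rm comp}=\frac{T\hat\theta+\frac12f(\mathcal B_N)}{T+\frac12},\qquad \hat\theta^{\rm long}=\frac{T\hat\theta+\frac12f(\mathcal B_J)}{T+\frac12},$$
$$\hat\theta^{\rm trap}=\frac{\sum_{j=1}^n\{f(X_{j-1})+f(X_j)\}}{\sum_{j=1}^n\{\mathbf 1_\alpha(X_{j-1})+\mathbf 1_\alpha(X_j)\}}.$$
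The first requires running the chain until it next visits $\alpha$. The other two use only $X_0,\dots,X_n$.

For a level $\gamma\in(0,1)$, the procedure has four steps.

1. Cut the trajectory into blocks, and compute $T$, $\hat\theta$ and $\hat\sigma$.
2. Draw $T$ blocks with replacement from $\mathcal B_1,\dots,\mathcal B_T$, and compute the corresponding $\hat\theta^*$ and $\hat\sigma^*$. With a new standard normal variable $G^*$, form
$$L^*=\sqrt T(\hat\theta^*-\hat\theta)/\hat\sigma^*+hG^*/\sqrt T.$$
3. Find the $\gamma$-quantile $q_\gamma^*$ of the conditional law of $L^*$ given the data.
4. Choose a centre $\tilde\theta$ among $\hat\theta$ and the three corrected estimators, and report the lower confidence bound
$$\underline\theta=\tilde\theta-\frac{\hat\sigma}{\sqrt T}\left(q_\gamma^*-\frac{hG}{\sqrt T}\right).$$

Steps 1–3 are the studentized regeneration-based bootstrap of [1, 9, 10]. Only the centre is new, and no estimate of $\beta$ is needed. Write $\mathcal C_n(\tilde\theta)=\mathbb P(\underline\theta\le\theta)$ for the coverage probability, and $x_\gamma=\Phi^{-1}(\gamma)$. In the next three theorems, (A1) and (A2) are assumed and $\varepsilon>0$ is arbitrary.

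**Theorem 2.1 (Effect of the last block).**
$$\mathcal C_n(\hat\theta)=\gamma+\tfrac12\varphi(x_\gamma)b_n+O(n^\varepsilon/U_n),\qquad \mathcal C_n(\hat\theta^{\rm comp})=\gamma+O(n^\varepsilon/U_n).$$

Since $\varphi$ is even, equal-tailed two-sided intervals have coverage error $O(n^\varepsilon/U_n)$ even without correction. One-sided bounds need the correction.

Suppose now that $\alpha=\{o\}$ is a single state, and put
$$\mathcal R(x)=\sup_{s>0}\frac{\mathbb E_x(\tau\wedge s)}{\mathbb E_o(\tau\wedge s)}\ge1.$$
In a countable irreducible chain, the strong Markov property gives $\mathcal R(x)\le1/\mathbb P_o(\mathcal B_1\text{ visits }x)<\infty$.

**Theorem 2.2 (Second-order correctness for reversible chains).** *Suppose that $\alpha=\{o\}$, that $\pi(dx)P(x,dy)$ is symmetric, and that $\int|f|\,\mathcal R^{3/2}\,d\pi<\infty$. Then*
$$\mathcal C_n(\hat\theta^{\rm trap})=\gamma+O(n^\varepsilon/U_n).$$

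Up to the factor $n^\varepsilon$, this is the accuracy of the studentized bootstrap for $U_n$ independent observations.

**Theorem 2.3 (Second-order correctness without reversibility).** *There is a constant $C$ such that*
$$|\mathcal C_n(\hat\theta^{\rm long})-\gamma|\le C\,\mathbb E\big[T^{-1/2}|m(\tau_J)-m(\tau_N)|\big]+O(n^\varepsilon/U_n).$$
*If the chain is $\beta$-null recurrent and $m(t)$ has a finite limit as $t\to\infty$, then $\mathcal C_n(\hat\theta^{\rm long})=\gamma+o(U_n^{-1/2})$.*

*Remark 2.1.* For another initial law, discard the path before the first visit to $\alpha$ and condition on the time of that visit. By (1.2), $U_k\ge U_n/4$ for $n/2\le k\le n$. The error bounds for the corrected procedures therefore persist, with the additional term $\mathbb P(\tau>n/2)$ computed under that initial law. For a starting point $x$ with $\mathcal R(x)<\infty$, this term is $O(1/U_n)$.

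## 3. The limits of second-order correctness

The last block may be longer than all the observed ones. Theorems 2.2 and 2.3 each assume something that links its unobserved part to the data. Some assumption of this kind is necessary.

**Theorem 3.1 (No universal correction).** *Fix $\gamma\in(0,1)$ and a law satisfying (1.1). There is a family of chains with this return-time law, sharing a state space, an atom and a function $f$, and satisfying (A1) and (A2)(a), with the following property. Let $\underline\theta_n$ be any sequence of possibly randomized functions of $X_0,\dots,X_n$ such that, for each chain in the family,*
$$\sqrt T(\hat\theta-\underline\theta_n)/\hat\sigma\longrightarrow x_\gamma\quad\text{in probability}.\tag{3.1}$$
*Then, for some chain in the family,*
$$\limsup_{n\to\infty}\sqrt{U_n}\,\big|\mathbb P(\underline\theta_n\le\theta)-\gamma\big|>0.$$

Condition (3.1) says that the bound agrees to first order with the normal one. It covers every resampling scheme that consistently estimates the quantiles of $L_n$. The failure occurs for one fixed chain, and knowing the law of $\tau$ does not prevent it.

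## 4. Examples

### 4.1. The simple symmetric random walk

Take $o=0$. Then $\pi$ is counting measure, $U_n\asymp n^{1/2}$ and $\mathcal R(x)\le2|x|$ for $x\neq0$. Assumption (A2)(b) holds for every summable $f$ that is not identically zero outside the origin.

By time reversal and the hitting time theorem, the expected number of visits to $x\ne0$ in a block, on the event $\{\tau=t\}$, is $\mathbb P_{2x}(\tau=t)=(2|x|/t)\mathbb P_0(X_t=2x)$. For even $t$ this gives
$$\mathbb E[f(\mathcal B_1)\mid\tau=t]=f(0)+2\Big(1-\frac1t\Big)\sum_{x\ne0}|x|f(x)\frac{\mathbb P_0(X_t=2x)}{\mathbb P_0(X_t=0)}.\tag{4.1}$$

Suppose that $\sum|x|^{3/2}|f(x)|<\infty$. The Green function of the walk killed at $0$ is $2(x\wedge y)$ for $x,y>0$, so Kac's moment formula gives (A1). By (4.1),
$$\sigma m_\infty=\sum_{x\ne0}(2|x|-1)f(x).$$
For $f\ge0$, the uncorrected bound thus has coverage error of exact order $n^{-1/4}$. The trapezoid rule reduces the error to $O(n^{-1/2+\varepsilon})$.

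The simulations in [10] use $f(x)=x^{-2}\mathbf 1_{x\ne0}$, which does not satisfy this summability condition. By Kac's formula and induction, the $p$-th moment of the sum of $f$ along a path from $x$ to $0$ is $O(\log^p(1+|x|))$. Hence (A1) still holds, and (4.1) gives $\sigma m(t)=2\log t+O(1)$.

By the Dynkin–Lamperti theorem [7, §8.6], $\log\tau_N/\log n\to1$ in probability. The convergence holds in every $L^p$, because $\mathbb P(\tau_N>t)\le U_n\mathbb P(\tau>t)$. Therefore $b_n\sim2\sigma^{-1}a_n\log n$. In this example the normal approximation and the uncorrected bootstrap both have error of exact order $n^{-1/4}\log n$. The discarded block matters more than the skewness.

### 4.2. Other countable chains

In a countable irreducible recurrent chain, the number of visits to a given state in one block has a geometric tail. Thus (A1) and the integrability condition of Theorem 2.2 hold for every finitely supported $f$. Subject to (A2)(b), Theorem 2.2 then applies to every recurrent birth–death chain, including the Bessel random walks of each index $\beta\in(0,1)$.

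For a non-reversible example, take an irreducible aperiodic random walk on $\mathbb Z$ with mean zero and finite variance. For each $x$, the sequence $t^{3/2}\mathbb P_x(\tau=t)$ has a finite limit, which is positive for $x=0$ [16, 24]. The expected number of visits to $x\neq0$ on $\{\tau=t\}$ is $\sum_j\mathbb P_{-x}(\tau=j)\mathbb P_x(\tau=t-j)$. It follows that $m(t)$ converges for finitely supported $f$, and Theorem 2.3 applies under (A2)(b).

## 5. Conclusions and perspectives

To second order, the complete blocks of a recurrent chain behave like an i.i.d. sample of independent random size, from which half of the block in progress has been subtracted. Second-order correct inference is possible when this half block can be recovered in mean.

The results have some limitations. Because of the factor $n^\varepsilon$, they are informative only when $U_n$ grows at least like a power of $n$. This includes all $\beta$-null recurrent and all positive recurrent chains, but not the planar random walk. We have not tried to minimize the number of moments in (A1). Finally, the procedures require a known atom, and their extension to estimated regeneration times is not treated here.

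## 6. Proofs

### 6.1. Proof of Lemma 1.1

Let $r\ge1$ and $|\omega|\le\pi/r$. On $\{\tau\le r\}$, all the numbers $1-z^\tau$ lie in one closed quadrant. Hence
$$\mathbb E[|1-z^\tau|;\tau\le r]\le\sqrt2\,\big|\mathbb E[1-z^\tau;\tau\le r]\big|\le\sqrt2\,\big(|1-\psi|+\mathbb E[|1-z^\tau|;\tau>r]\big).$$
We have
$$|1-w|^2\le2\operatorname{Re}(1-w),\qquad|w|\le1.\tag{6.1}$$
By Cauchy–Schwarz, $\mathbb E[|1-z^\tau|;\tau>r]^2\le2\,\mathbb P(\tau>r)\operatorname{Re}(1-\psi)$. Consequently
$$\rho(z)^2\le C+C\,\mathbb P(\tau>r)\operatorname{Re}\frac1{1-\psi(z)}.$$

The function $w\mapsto\operatorname{Re}\,(1-\psi(e^{-1/n}w))^{-1}$ is positive and harmonic on a neighbourhood of the closed unit disc. The Poisson kernel at the point $1-1/r$ is at least $r/(1+\pi)^2$ on $|\omega|\le\pi/r$. Thus
$$r\int_{|\omega|\le\pi/r}\operatorname{Re}\frac1{1-\psi(z)}\,d\omega\le\frac C{1-\psi(e^{-1/n}(1-1/r))}.$$
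The last denominator is at least $(1-e^{-1})\mathbb P(\tau>r)$. It follows that $r\int_{|\omega|\le\pi/r}\rho^2\,d\omega\le C$.

Finally, $|1-z|^{-1}\le C\sum_r r\,\mathbf 1\{|\omega|\le\pi/r\}$, where $r$ runs over the powers of two in $[1,n]$. Summing over $r$ proves the lemma. ∎

### 6.2. Proof of Theorem 1.1

We first replace indicators by smooth functions, and then expand smooth expectations by means of generating functions. The intermediate results are stated in the generality needed for Section 2.

#### Conventions

Fix $\varepsilon\in(0,1/20)$ and let $n$ be large. Put $M=n^\varepsilon$, $k_0=M^{10}$, $U=U_n$ and $\ell=\ell_n$.

We write $A\lesssim B$, or $A=O_*(B)$, if $|A|\le CM^{C_0}B$. Here $C_0$ is an absolute constant, and $C$ may depend on $\varepsilon$, $\gamma$, the chain and $f$. All bounds are uniform in $x$. Since $\varepsilon$ is arbitrary, it suffices to obtain errors $O_*(1/U)$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. By (1.3),
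$$\mathbb P(T<k_0)\lesssim1/U,\qquad\mathbb E\,T^{-1}\lesssim1/U,\qquad\mathbb Ee^{-T/(2K)}\lesssim K/U\quad(K\ge1).\tag{6.2}$$

Let $Y_i=(\xi_i,\xi_i^2-1)$, with covariance matrix $\Sigma$. Put $S_k=\sum_{i\le k}Y_i$ and $(W_k,V_k)=S_k/\sqrt k$. Fix any $j_0$. By (A1), Rosenthal's inequality and a union bound, outside an event of negligible probability we have, for all $k\le n+1$ and $j\le j_0$,
$$|f|(\mathcal B_k)+|Y_k|\le M,\qquad|S_k|\le M\sqrt k,\qquad\Big|\sum_{i\le k}(\xi_i^j-\mathbb E\xi_1^j)\Big|\le M\sqrt k.\tag{6.3}$$
The variables we integrate have moments bounded by powers of $n$, so events of negligible probability contribute negligibly to their expectations.

For a fixed real $c$, define
$$p(k,y)=\frac{y_1+c}{\sqrt k}-\frac{y_1y_2}{2k^{3/2}},\qquad Q_k=p(k,S_k)=W_k+\frac{c-W_kV_k/2}{\sqrt k}.$$
Expectations involving $Q_T$ are taken over $\{T\ge k_0\}$. Since $\hat\sigma^2/\sigma^2=1+V_T/\sqrt T-W_T^2/T$, on this event and under (6.3) we have
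$$\sqrt T(\hat\theta-\theta)/\hat\sigma+c/\sqrt T=Q_T+O_*(1/T).\tag{6.4}$$

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on $|y|\le1$ and to $0$ on $|y|\ge2$. Let $\mathsf k$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$H(x)=\int_{-\infty}^{M^3x}\mathsf k(y)\,dy.$$

#### Smoothing

Call a real random variable $\eta$ *$\delta$-regular* if
$$|\mathbb Ee^{is\eta+is'\eta^2}|\le1-\delta\min(s^2,1)\qquad\text{for }|s|\le s_0,\quad |s'|\le\delta\min(|s|,1).\tag{6.5}$$
Here $s_0=n$ in case (a) of (A2), and $s_0=\delta$ in case (b).

By Taylor's formula, (6.5) holds for small $|s|$ with constants depending only on a lower bound for $\operatorname{Var}\eta$ and an upper bound for $\mathbb E\eta^6$. For the remaining $s$, needed only in case (a), it suffices that $|\mathbb Ee^{is\eta}|$ be bounded away from $1$. Indeed, the term $s'\eta^2$ changes the expectation by at most $|s'|\mathbb E\eta^2$.

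**Lemma 6.1.** *Let $k_0\le k\le n$. Form $W,V,Q$ as above from independent variables $\eta_1,\dots,\eta_k$, at least $\delta k$ of which are $\delta$-regular, where $\delta>0$ is fixed. If $r=O_*(1/k)$, then*
$$\mathbb P(Q+hG/\sqrt k\le x+r)-\mathbb EH(x-Q)\lesssim1/k+\mathbb P(|(W,V)|>M).$$

*Proof.* Let $M^3\le|t|\le k/M^3$. Put $\Lambda=1+M|t|/\sqrt k$ and $g(y)=\chi(y/M)e^{-ity_1y_2/(2\sqrt k)}$. The derivatives of $g$ of order $j$ are $O(\Lambda^j)$. Hence $g(y)=\int\hat g(s)e^{is\cdot y}ds$, with $|\hat g(s)|\le C_jM^2(1+|s|/\Lambda)^{-j}$ for every $j$. We obtain
$$|\mathbb Ee^{itQ}|\le\mathbb P(|(W,V)|>M)+\int|\hat g(s)|\,\big|\mathbb Ee^{i(t+s_1)W+is_2V}\big|\,ds.$$

The integral over $|s|>M\Lambda$ is negligible. For $|s|\le M\Lambda$ we have $|s|\le2M^{-1}\min(|t|,\sqrt k)$. Then (6.5) bounds the last expectation by $\exp\{-\delta^2\min(t^2/4,k)\}$, which is negligible. In case (b) this argument applies for $|t|\le\delta\sqrt k/2$. For larger $|t|$ in that case, the characteristic function $e^{-h^2t^2/(2k)}$ of the added noise is itself negligible.

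Let $F$ be the distribution function of $Q+hG/\sqrt k$, and let $F_1(x)=\mathbb EH(x-Q-hG/\sqrt k)$. Their Fourier–Stieltjes transforms agree on $|t|\le M^3$. Also $|\hat F_1|\le C|\hat F|$ and $|F_1'|\le CM^3$. Esseen's inequality [22, Ch. V] states that
$$\sup|F-F_1|\le C\int_{|t|\le t_1}\frac{|\hat F-\hat F_1|}{|t|}\,dt+\frac{C\sup|F_1'|}{t_1}.$$
With $t_1=k/M^3$, it gives the asserted bound for $F-F_1$. Finally, Taylor's formula and $\mathbb EG=0$ give $F_1(x+r)=\mathbb EH(x-Q)+O_*(|r|+h^2/k)$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by all the lengths $\tau_i$ and by the two blocks $\mathcal B_N$ and $\mathcal B_J$. Given $\mathcal G$, the variables $\xi_1,\dots,\xi_T$ are independent. For $i\ne J$, the conditional law of $\xi_i$ is its law given $\tau_i$.

By (A2), there is a $t_0$ with $\mathbb P(\tau=t_0)>0$ such that the law of $\xi_1$ given $\tau_1=t_0$ is nondegenerate and, in case (a), has an absolutely continuous component. This law is $\delta$-regular for some $\delta>0$. Outside an event of negligible probability, for all $k_0\le k\le n$, at least $k\,\mathbb P(\tau=t_0)/2$ of the first $k$ lengths equal $t_0$. So Lemma 6.1 applies conditionally on $\mathcal G$.

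Let $\Delta$ be $\mathcal G$-measurable, with $|\Delta|\le C\max_{i\le n+1}(1+|f|(\mathcal B_i))$. Suppose that a statistic $\tilde L$ satisfies
$$\tilde L=Q_T+(\Delta+hG)/\sqrt T+O_*(1/T)\tag{6.6}$$
outside an event of probability $O_*(1/U)$. We apply Lemma 6.1 at the point $x-\Delta/\sqrt T$, with both signs of $r$, and then use Taylor's formula and (6.2). This gives
$$\mathbb P(\tilde L\le x)=\mathbb EH(x-Q_T)-\mathbb E[\Delta T^{-1/2}H'(x-Q_T)]+O_*(1/U).\tag{6.7}$$

#### A fixed number of blocks

The next lemma is the classical computation for Student's statistic.

**Lemma 6.2.** *Let $k_0\le k\le n$. Form $Q$ from $k$ i.i.d. variables with mean $0$, variance $1$, third moment $\kappa$ and eighth moment at most $C$. Then*
$$\mathbb EH(x-Q)=\Phi(x)+\frac{\varphi(x)}{\sqrt k}\left\{\frac{\kappa(2x^2+1)}6-c\right\}+O_*(1/k),$$
*and $\mathbb EH'(x-Q)=\varphi(x)+O_*(k^{-1/2})$.*

*Proof.* Let $|t|\le2M^3$. Taylor's formula gives
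$$\mathbb Ee^{itQ}=\mathbb E\big[e^{itW}\{1+itk^{-1/2}(c-WV/2)\}\big]+O(t^2/k),$$
$$\mathbb Ee^{itW}=e^{-t^2/2}\{1+\kappa(it)^3/(6\sqrt k)\}+O_*(|t|/k).$$
Write $\eta$ for one of the variables and $e_t=e^{it\eta/\sqrt k}$. Separating diagonal and off-diagonal terms,
$$\mathbb E[WVe^{itW}]=\mathbb E[\eta(\eta^2-1)e_t](\mathbb Ee_t)^{k-1}+(k-1)\,\mathbb E[\eta e_t]\,\mathbb E[(\eta^2-1)e_t]\,(\mathbb Ee_t)^{k-2}.$$
This equals $\kappa(1-t^2)e^{-t^2/2}+O_*(k^{-1/2})$. Therefore
$$\mathbb Ee^{itQ}=e^{-t^2/2}\left\{1+\frac{it(c-\kappa/2)-\kappa(it)^3/3}{\sqrt k}\right\}+O_*(|t|/k).$$
The main term is the Fourier–Stieltjes transform of the asserted expansion. The transform of $H'$ vanishes for $|t|>2M^3$ and equals $1$ for $|t|\le M^3$. Both statements follow by Fourier inversion. ∎

#### A random number of blocks

For $K\ge1$, $u\in\mathbb R$ and $v\in\mathbb R^2$, put
$$\zeta_j=\exp\left\{\frac{-1+iu}K+\frac{iv\cdot Y_j}{\sqrt K}\right\},\qquad\Pi_k=\prod_{j\le k}\zeta_j,\qquad\bar\zeta=\mathbb E\zeta_1,\qquad\lambda=\frac{-1+iu-v\cdot\Sigma v/2}K.$$

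**Lemma 6.3.** *There is an absolute integer $d_0\geq 3$ such that, up to errors $O_*((1+|u|+|v|)^{d_0}/U)$,*
$$\mathbb E\Pi_T=\mathbb E\bar\zeta^{\,T}-\frac{iv}{\sqrt K}\cdot\mathbb E\big[Y_N(1+\lambda T)e^{\lambda T}\big],\tag{6.8}$$
$$K^{-1/2}\,\mathbb E[\xi_N\Pi_T]=K^{-1/2}\,\mathbb E[\xi_N\bar\zeta^{\,T}].\tag{6.9}$$

*Proof.* In this proof, $\lesssim$ also absorbs fixed powers of $1+|u|+|v|$. We drop the index of a generic block.

*Step 1: generating functions.* Put
$$D(z)=1-\mathbb E[\zeta z^\tau],\qquad D_0(z)=1-\bar\zeta\psi(z).$$
Let $\eta(\mathcal B,j)$ be a function of a block and a time $0\le j<\tau$, dominated by an integrable function of the block. Summing over the values of $T$ gives
$$\mathbb E[\eta(\mathcal B_N,n-R_T)\Pi_T]=[z^n]\frac{\Psi_\eta(z)}{(1-z)D(z)},\qquad\Psi_\eta(z)=(1-z)\,\mathbb E\sum_{j<\tau}z^j\eta(\mathcal B,j),\tag{6.10}$$
where $[z^n]$ denotes the Taylor coefficient. If $\eta$ does not depend on $j$, then $\Psi_\eta=\mathbb E[\eta(1-z^\tau)]$. The same formula holds with $\bar\zeta^{\,T}$ and $D_0$ in place of $\Pi_T$ and $D$.

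From now on, estimates are made on the circle $z=e^{-1/n+i\omega}$. If $F$ is analytic in the unit disc, Cauchy's formula for the derivative of $F/(1-z)$ gives
$$\left|[z^n]\frac{F(z)}{1-z}\right|\le\frac Cn\int_{-\pi}^\pi\left(|F'|+\frac{|F|}{|1-z|}\right)\frac{d\omega}{|1-z|}.\tag{6.11}$$
Call $F$ *admissible* if $|F'|+|F|/|1-z|\lesssim\ell\rho^2$ on the circle. For such $F$, Lemma 1.1 and (1.2) show that (6.11) is $O_*(1/U)$.

*Step 2: the denominators.* Taylor's formula gives
$$1-\zeta\lesssim\frac{1+|Y|}{\sqrt K},\qquad\zeta-1-\frac{iv\cdot Y}{\sqrt K}\lesssim\frac{(1+|Y|)^2}K,\qquad1-\bar\zeta\lesssim\frac1K.$$
Since $|\zeta|=e^{-1/K}$, both $|D|$ and $|D_0|$ are at least $1/(2K)$. Moreover $D_0-(1-\psi)=(1-\bar\zeta)\psi\lesssim1/K$, and
$$D-(1-\psi)=(1-\bar\zeta)+\mathbb E[(1-\zeta)(\zeta z^\tau-1)]+\mathbb E[(1-\zeta)^2z^\tau].$$
By (6.1), $\mathbb E|1-\zeta z^\tau|^2\le2|D|$. So the last display is $\lesssim1/K+(|D|/K)^{1/2}\lesssim|D|$. We conclude that
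$$d:=|1-\psi|+1/K\lesssim\min(|D|,|D_0|).\tag{6.12}$$
Note that $Kd\ge1$ and $\nu/d\le\rho$.

*Step 3: the numerators.* On the circle,
$$|\tau z^{\tau-1}|\le C(\tau\wedge n),\qquad|1-z^\tau|\le C|1-z|(\tau\wedge n).$$
Hence $\nu\lesssim\ell|1-z|$, and $\psi',D',D_0'\lesssim\ell$. Splitting according to whether $|Y|\le M$, and using $\nu\ge1-|z|\ge1/(2n)$, we also get
$$\mathbb E[(1+|Y|)^2|1-z^\tau|]\lesssim\nu,\qquad\mathbb E[(1+|Y|)^2(\tau\wedge n)]\lesssim\ell.$$
Write
$$\Theta=D_0-D=\mathbb E[(\zeta-\bar\zeta)(z^\tau-1)]=\Theta_1+\Theta_2,\qquad\Theta_1=-\frac{iv}{\sqrt K}\cdot\mathbb E[Y(1-z^\tau)].$$
The preceding bounds imply
$$\Theta\lesssim\nu/\sqrt K,\qquad\Theta'\lesssim\ell/\sqrt K,\qquad\Theta_2\lesssim\nu/K,\qquad\Theta_2'\lesssim\ell/K.$$
The function $K^{-1/2}\Psi_\xi$ satisfies the same two bounds as $\Theta$.

*Step 4: the expansion.* We have the exact identities
$$\frac{1-\psi}D=\frac{1-\psi}{D_0}+\frac{(1-\psi)\Theta_1}{D_0^2}+F_1+F_2,\qquad\frac{\Psi_\xi}{\sqrt K\,D}=\frac{\Psi_\xi}{\sqrt K\,D_0}+F_3,$$
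where
$$F_1=\frac{(1-\psi)\Theta^2}{D_0^2D},\qquad F_2=\frac{(1-\psi)\Theta_2}{D_0^2},\qquad F_3=\frac{\Psi_\xi\Theta}{\sqrt K\,D_0D}.$$
By Steps 2 and 3,
$$F_1,F_3\lesssim\frac{\nu^2}{Kd^2}\le\nu\rho,\qquad F_1',F_3'\lesssim\frac{\ell\nu}{Kd^2}+\frac{\ell\nu^2}{Kd^3}\lesssim\ell\rho^2,$$
$$F_2\lesssim\frac\nu{Kd}\le\nu,\qquad F_2'\lesssim\frac\ell{Kd}+\frac{\ell\nu}{Kd^2}\lesssim\ell\rho.$$
All three functions are therefore admissible. This proves (6.9).

For (6.8), it remains to identify the term containing $\Theta_1$. We have
$$\frac{1-\psi}{D_0^2}=\sum_{k\ge0}\{(k+1)\bar\zeta^{\,k}-k\bar\zeta^{\,k-1}\}\psi^k,\qquad[z^n]\frac{\psi^k\,\mathbb E[Y(1-z^\tau)]}{1-z}=\mathbb E[Y_N;T=k].$$
So that term contributes
$$-\frac{iv}{\sqrt K}\cdot\mathbb E\big[Y_N\{\bar\zeta^{\,T}+T(\bar\zeta-1)\bar\zeta^{\,T-1}\}\big].$$
Both $|\bar\zeta|$ and $|e^\lambda|$ are at most $e^{-1/K}$. Both $\bar\zeta-e^\lambda$ and $\bar\zeta-1-\lambda$ are $\lesssim K^{-3/2}$. Hence
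$$\bar\zeta^{\,k}+k(\bar\zeta-1)\bar\zeta^{\,k-1}-(1+\lambda k)e^{\lambda k}\lesssim K^{-1/2}e^{-k/(2K)}.$$
The resulting error is $\lesssim K^{-1}\mathbb E[|Y_N|e^{-T/(2K)}]\lesssim1/U$, by (6.2) and (6.3). ∎

#### Conclusion

Let $g(k,y)$ be a smooth function of $(k,y)\in\mathbb R\times\mathbb R^2$, supported in $\{2\le k\le4n,\ |y|\le2M\sqrt k\}$. Suppose that
$$\partial_k^i\nabla_y^jg\lesssim k^{-i-j/2}\qquad\text{for }i+j\le d_0+4.$$
A smooth dyadic partition of unity writes $g$ as a sum of $O(\log n)$ functions $g_K$, supported in $K/2\le k\le2K$. Fourier inversion of $(s,y)\mapsto e^sg_K(Ks,\sqrt Ky)$ gives
$$g_K(k,y)=\int\hat g_K(u,v)\,e^{(-1+iu)k/K+iv\cdot y/\sqrt K}\,du\,dv,\qquad\hat g_K\lesssim(1+|u|+|v|)^{-d_0-4}.$$
The function $(K/k)^{1/2}g_K$ has a representation of the same kind.

Let $Z$ be normal with mean zero and covariance $\Sigma$, and put
$$\bar g(k)=\mathbb Eg(k,S_k),\qquad A_g(k)=\frac{d}{dk}\Big\{k\,\mathbb E(\nabla_yg)(k,\sqrt kZ)\Big\}.$$
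For the exponential under the integral sign, $\bar g(k)=\bar\zeta^{\,k}$ and $A_g(k)=ivK^{-1/2}(1+\lambda k)e^{\lambda k}$. Integrating Lemma 6.3 and summing over $K$, we obtain
$$\mathbb Eg(T,S_T)=\mathbb E\bar g(T)-\mathbb E[Y_N\cdot A_g(T)]+O_*(1/U),\tag{6.13}$$
$$\mathbb E[\xi_NT^{-1/2}g(T,S_T)]=\mathbb E[\xi_NT^{-1/2}\bar g(T)]+O_*(1/U).\tag{6.14}$$

We apply this to
$$g(k,y)=w(k)\,\chi\big(y/(M\sqrt k)\big)\,H(x-p(k,y)).$$
Here $w$ is smooth, equals $1$ on $[k_0,2n]$, vanishes outside $[k_0/2,4n]$, and satisfies $w^{(i)}(k)=O(k^{-i})$. The required derivative bounds hold uniformly in $x$.

For $k_0\le k\le n$, and with $e_1=(1,0)$, the quantity $k\,\mathbb E(\nabla_yg)(k,\sqrt kZ)$ equals
$$-\mathbb E\left[\chi(Z/M)\,H'\Big(x-Z_1-\frac{c-Z_1Z_2/2}{\sqrt k}\Big)\Big\{\sqrt k\,e_1-\tfrac12(Z_2,Z_1)\Big\}\right]$$
plus a term containing $\nabla\chi(Z/M)$. That term and its derivative in $k$ are negligible. So is $\mathbb EH'(x-Z_1)-\varphi(x)$. Differentiating in $k$ therefore gives
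$$A_g(k)=-\frac{\varphi(x)}{2\sqrt k}\,e_1+O_*(1/k).$$
For $k<k_0$ we have $A_g(k)\lesssim1$. Now (6.13), Lemma 6.2, (6.2) and (6.3) yield
$$\mathbb EH(x-Q_T)=\Phi(x)+\varphi(x)\left[\left\{\frac{\kappa(2x^2+1)}6-c\right\}a_n+\frac{b_n}2\right]+O_*(1/U).\tag{6.15}$$
In the same way, (6.14) with $H'$ in place of $H$ yields
$$\mathbb E[\xi_NT^{-1/2}H'(x-Q_T)]=\varphi(x)b_n+O_*(1/U).\tag{6.16}$$

By (6.4), $L_n$ satisfies (6.6) with $c=0$ and $\Delta=0$. Theorem 1.1 follows from (6.7) and (6.15). ∎

### 6.3. Proof of Corollary 1.1

Under (1.1), $U_n\sim u(n)/\Gamma(1+\beta)$, and $T/u(n)$ converges in law to a Mittag-Leffler variable [7, §8.6]. The moment of order $p>-1$ of this variable is $\Gamma(1+p)/\Gamma(1+p\beta)$. By (1.3), $(U_n/T)^{1/2}$ is uniformly integrable, which gives the asymptotics of $a_n$.

For fixed $t$, null recurrence gives $\mathbb P(\tau_N\le t)\le\sum_{j<t}\mathbb P(X_{n-j}\in\alpha)\to0$. If $m(t)\to m_\infty$, then $m$ is bounded and $m(\tau_N)\to m_\infty$ in probability. Uniform integrability then gives $b_n-m_\infty a_n=o(U_n^{-1/2})$. ∎

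### 6.4. Proof of Theorem 2.1

We first expand the bootstrap quantile. Given the data, $L^*$ is formed from $T$ independent draws from the empirical law of $\xi_1,\dots,\xi_T$, standardized to mean $0$ and variance $1$. Under (6.3) and on $\{T\ge k_0\}$, this law has bounded moments up to any prescribed order, and its third moment is $\kappa+O_*(T^{-1/2})$.

Outside an event of negligible probability, this law is also $\delta$-regular for a fixed $\delta$. In case (b) the moment bounds suffice. In case (a), Hoeffding's inequality on a grid of mesh $1/n$ shows that
$$\max_{k_0\le k\le n}\ \sup_{|s|\le2n}\Big|\frac1k\sum_{j\le k}e^{is\xi_j}-\mathbb Ee^{is\xi_1}\Big|$$
exceeds any given positive constant with negligible probability. Since $|\mathbb Ee^{is\xi_1}|$ is bounded away from $1$ outside each neighbourhood of $0$, regularity follows.

If $j_0$ in (6.3) is large enough, Rosenthal's inequality bounds the bootstrap probability of $|(W^*,V^*)|>M$ by $C/n$. Applying (6.4) and Lemmas 6.1 and 6.2 to the resample, with $c=0$, we get
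$$\mathbb P^*(L^*\le x)=\Phi(x)+\frac{\kappa(2x^2+1)\varphi(x)}{6\sqrt T}+O_*(1/T).$$
This can be inverted when $T\ge M^{C_1}$, for a large absolute constant $C_1$. By (1.3), outside an event of probability $O_*(1/U)$,
$$q_\gamma^*=x_\gamma-c_\gamma/\sqrt T+O_*(1/T),\qquad c_\gamma=\kappa(2x_\gamma^2+1)/6.$$

Each of the centres we use has the form
$$\tilde\theta-\theta=\sigma\,\frac{\sum_{i\le T}\xi_i+\Delta}{T+r},\qquad r\in\{0,\tfrac12\}.$$
For $\hat\theta$, $\hat\theta^{\rm comp}$ and $\hat\theta^{\rm long}$, the value of $\Delta$ is $0$, $\xi_N/2$ and $\xi_J/2$ respectively. For $\hat\theta^{\rm trap}$ it is given in Section 6.5.

The coverage event is $\{\tilde L\le x_\gamma\}$, where
$$\tilde L=\sqrt T(\tilde\theta-\theta)/\hat\sigma+hG/\sqrt T+x_\gamma-q^*_\gamma.$$
This statistic satisfies (6.6) with $c=c_\gamma$. At $x=x_\gamma$, the coefficient of $a_n$ in (6.15) vanishes. With $\Delta=0$, (6.7) now gives the first assertion. For general $\Delta$, combining (6.7), (6.15) and (6.16) gives
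$$\mathcal C_n(\tilde\theta)=\gamma-\mathbb E\big[(\Delta-\xi_N/2)\,T^{-1/2}H'(x_\gamma-Q_T)\big]+O_*(1/U).\tag{6.17}$$
The choice $\Delta=\xi_N/2$ gives the second assertion. ∎

### 6.5. Proof of Theorem 2.2

Put $\tilde f=(f-\theta\mathbf 1_{\{o\}})/\sigma$, so that $\int\tilde f\,d\pi=0$. For an excursion $o=X_0,X_1,\dots,X_\tau=o$, define
$$\eta(\mathcal B,j)=\frac12\sum_{i=1}^j\{\tilde f(X_{i-1})+\tilde f(X_i)\}.$$
Then $\eta(\mathcal B,\tau)=\xi$, and the trapezoid estimator has $\Delta=\eta(\mathcal B_N,n-R_T)$.

Let $\Psi=\Psi_{\eta-\xi/2}$ be as in (6.10), and put $F=K^{-1/2}\Psi/D$. We shall show that (6.11) is $O_*(1/U)$ for this $F$, again absorbing fixed powers of $1+|u|+|v|$. This means that $K^{-1/2}\mathbb E[(\Delta-\xi_N/2)\Pi_T]\lesssim1/U$. The integration that led to (6.14) then shows that the expectation in (6.17) is $O_*(1/U)$, which is the theorem.

*The numerator.* Collecting the coefficient of each $\tilde f(X_i)$ gives
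$$\Psi(z)=\frac{z-1}2\tilde f(o)+\frac12\,\mathbb E\sum_{0<i<\tau}\tilde f(X_i)\{(1+z)z^i-1-z^\tau\}.$$
By reversibility and the Markov property, for $x\ne o$ and $i,j\ge1$,
$$\mathbb P_o(X_i\in dx,\ \tau=i+j)=\pi(dx)\,\mathbb P_x(\tau=i)\,\mathbb P_x(\tau=j).\tag{6.18}$$
Put $\psi_x(z)=\mathbb E_xz^\tau$. Using (6.18) and $\tilde f(o)=-\int_{x\ne o}\tilde f\,d\pi$, we obtain the factorization
$$\Psi(z)=-\frac12\int_{x\ne o}\tilde f(x)\,(1-\psi_x(z))\,(z-\psi_x(z))\,\pi(dx).\tag{6.19}$$

Let $\bar\nu(z)=\mathbb E\min(1,\tau|1-z|)$. On the circle, $|1-z|/2\le\bar\nu\le2\ell|1-z|$. The definition of $\mathcal R$ gives
$$|1-\psi_x|+|z-\psi_x|\le C\min(1,\mathcal R(x)\bar\nu),\qquad|\psi_x'|\le C\mathcal R(x)\ell.\tag{6.20}$$
Since $\int|f|\mathcal R^{3/2}d\pi<\infty$, it follows that
$$|\Psi|\le C\bar\nu^{3/2},\qquad|\Psi'|\le C\ell\,\bar\nu^{1/2}.$$

*The denominator.* By the spectral theorem, there is a probability measure $\mu$ on $[-1,1]$ such that
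$$\frac1{1-\psi(z)}=\sum_{j\ge0}z^jP^j(o,\{o\})=\int\frac{\mu(dy)}{1-zy}.$$
Suppose that $s=|1-z|\le1/2$. We claim that $3|1-zy|\ge1-(1-s)y$. For $y\ge0$ this follows from the inequalities $|1-zy|\ge1-y$ and $|1-zy|\ge sy-(1-y)$. For $y<0$ it follows from $|1-zy|\ge1$. Hence $3|1-\psi(z)|\ge1-\psi(1-s)$, and so
$$\bar\nu(z)\le C|1-\psi(z)|.\tag{6.21}$$

A reversible chain has period one or two. In the closed disc, $\psi$ takes the value $1$ only at $z=1$ and, for period two, at $z=-1$. By compactness, (6.21) holds on the whole disc in the aperiodic case, and on its right half for period two. Wherever it holds, we have $\bar\nu\le Cd$, and (6.12) gives
$$F\lesssim\frac{\bar\nu^{3/2}}{\sqrt K\,d}\lesssim\bar\nu\lesssim\ell|1-z|,\qquad F'\lesssim\frac\ell{\sqrt K}\left(\frac{\bar\nu^{1/2}}d+\frac{\bar\nu^{3/2}}{d^2}\right)\lesssim\ell.$$
This part of the circle contributes $O_*(1/U)$ to (6.11).

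*Period two and $\operatorname{Re}z<0$.* Here $\psi(z)=\psi(-z)$. By (6.18), for $\pi$-almost every $x$ the parity of $\tau$ under $\mathbb P_x$ is deterministic, so $\psi_x(z)=\pm\psi_x(-z)$. By (6.20) at $-z$, one of the two factors in (6.19) is at most $C\mathcal R(x)\bar\nu(-z)$ in modulus. The other is at most $2$.

Using (6.21) at $-z$, we get $|\Psi|\le C\bar\nu(-z)\le Cd$ and $|1+z|\le Cd$. We still have $|\Psi'|\le C\ell$. Thus $|F|+|F'|\lesssim\ell/|1+z|$. Since $|1-z|\ge1$ here, this half of the circle contributes $O_*(\ell/n)=O_*(1/U)$ to (6.11). ∎

### 6.6. Proof of Theorem 2.3

We use (6.17) with $\Delta=\xi_J/2$. Let $W^\circ=W_T-\xi_J/\sqrt T$. Under (6.3), $Q_T-W^\circ\lesssim T^{-1/2}$. By (6.2), we may therefore replace $Q_T$ by $W^\circ$ in (6.17), at a cost $O_*(1/U)$.

Given all the lengths, $\xi_J$, $\xi_N$ and $W^\circ$ are independent. The expectation in (6.17) becomes
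$$\frac12\,\mathbb E\Big[T^{-1/2}\{m(\tau_J)-m(\tau_N)\}\,\mathbb E\big[H'(x_\gamma-W^\circ)\,\big|\,(\tau_i)\big];\ T\ge k_0\Big].$$
Outside an event of negligible probability, a fixed proportion of the summands of $W^\circ$ are conditionally $\delta$-regular. By (6.5) and Fourier inversion, the inner expectation is then at most $C\int_{|t|\le2M^3}e^{-\delta^2t^2}dt\le C$ in absolute value. This proves the inequality.

Under the additional assumptions, $m$ is bounded, $\tau_J\to\infty$ almost surely, and $\tau_N\to\infty$ in probability. The second assertion follows from the uniform integrability of $(U_n/T)^{1/2}$, taking $\varepsilon<\beta/2$. ∎

### 6.7. Proof of Theorem 3.1

*The family.* For $j\ge0$ let $I_j=(2^j,2^{j+1}]$ and $p_j=\mathbb P(\tau\in I_j)$. For a sequence $s=(s_j)_{j\ge0}$ of zeros and ones, put
$$e_s(t)=\sum_js_j\{\mathbf 1_{I_j}(t)-p_j\}.$$
Then $|e_s|\le1$ and $\mathbb Ee_s(\tau)=0$.

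The state space is the disjoint union of the atom $\alpha=\mathbb R$, whose points have age $0$, and of the ages $1,2,\dots$. The chain starts at $0\in\alpha$. From age $t-1$ it moves to age $t$ with probability $\mathbb P(\tau>t\mid\tau>t-1)$. Otherwise it moves to a point of $\alpha$ drawn from the normal law with mean $e_s(t)$ and variance $1$.

Let $f(y)=y$ on $\alpha$, and $f=0$ elsewhere. Under the resulting law $\mathbb P_s$,
$$f(\mathcal B_i)=e_s(\tau_i)+G_i,$$
where the $G_i$ are i.i.d. standard normal and independent of the lengths. Thus (A1) and (A2)(a) hold, and $\theta=0$. Let $\sigma_s^2$ be the variance of $f(\mathcal B_1)$.

*Changing one coordinate.* Fix $s$, take $n=2^j$, and let $s^{(j)}$ be $s$ with its $j$-th coordinate changed. Every complete block has length at most $n$. The change therefore shifts all the observed block sums by the same amount $\delta=\pm p_j$, and does not affect the lengths. By (1.1), $|\delta|\asymp1/U_n$.

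The likelihood ratio of the data is $\exp(\delta\sqrt T\,\bar G-\delta^2T/2)$, where $\bar G=T^{-1/2}\sum_{i\le T}G_i$. Given the lengths, and on $\{T\ge1\}$, the variable $\bar G$ is standard normal. The likelihood ratio thus differs from $1+\delta\sqrt T\,\bar G$ by $O(\delta^2T)$ in conditional $L^1$ norm. For the event $A=\{\underline\theta_n\le0\}$, this gives
$$\mathbb P_{s^{(j)}}(A)-\mathbb P_s(A)=\delta\,\mathbb E_s[\sqrt T\,\bar G\,\mathbf 1_A]+O(1/U_n).\tag{6.22}$$

Put $B=T^{-1/2}\sum_{i\le T}e_s(\tau_i)$, which is a function of the lengths. By (3.1) and the consistency of $\hat\sigma$, the event $A$ differs from $\{\bar G\le\sigma_sx_\gamma-B\}$ by an event whose $\mathbb P_s$-probability tends to zero. By Cauchy–Schwarz,
$$\mathbb E_s\big[\sqrt{T/U_n}\,\bar G\,\mathbf 1_A\big]=-\mathbb E_s\big[\sqrt{T/U_n}\,\varphi(\sigma_sx_\gamma-B)\big]+o(1).$$
Wald's second identity gives $\mathbb E(\sum_{i\le N}e_s(\tau_i))^2\le U_n$. Together with (1.3), this shows that $B$ is tight and that $T/U_n$ is bounded away from zero in probability. The expectation on the right is therefore bounded away from zero.

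*Conclusion.* Put $r_j(s)=\sqrt{U_n}\,(\mathbb P_s(A)-\gamma)$, with $n=2^j$. This is a continuous function of $s$. By (6.22),
$$\liminf_{j\to\infty}|r_j(s^{(j)})-r_j(s)|>0\qquad\text{for every }s.\tag{6.23}$$
Suppose that $r_j(s)\to0$ for every $s$, and draw $s$ by fair coin tossing. Since $s^{(j)}$ has the same law as $s$, both $r_j(s)$ and $r_j(s^{(j)})$ tend to zero in probability. Their difference then tends to zero almost surely along a subsequence, which contradicts (6.23). ∎
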